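# Prior Hacking with an Honest Prior in Classical and Quantum Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior hacker reaches a favoured conclusion by choosing the prior to suit it. The obvious safeguard is to register the prior before the evidence arrives and audit it against an agreed honest prior. Classically this works. We show that it fails for the Petz recovery map if the registered prior may extend to an unobserved system, and we determine by how much, for finite dimensions and full-rank honest priors $\gamma$. Every quantum operation $\mathcal T$ with $\mathcal T[\gamma]\le\epsilon\gamma$ can be built into the update with weight $(1+\sqrt\epsilon)^{-2}$. For every $\epsilon>0$, this is the best weight valid for all such operations. Over many independent runs, a continuous map from evidence to conclusions can be registered in advance, as the limiting average conclusion per run, exactly when it depends only on the honest posterior and does not increase relative entropy to the prior. The hack also reaches systems certified to be independent of the one tested. There, beliefs can be moved halfway to the output of any channel that relates the two priors, and the factor one half is optimal.

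## I. Introduction

Someone who picks their assumptions after seeing the data can defend almost anything. This is why careful inference asks that assumptions be declared early, and that others be allowed to check them.

Aw and Sidajaya [1] studied a precise version of this worry, which they call *prior hacking*. Given a channel, some evidence and a desired conclusion, the hacker solves for a reference prior whose Bayesian update returns that conclusion. They show that this is generically possible, both for Bayes' rule and for its quantum counterpart, the Petz recovery map [2], and they relate the problem to Schrödinger bridges. Their hacked prior depends on the evidence and generally differs from the honest one.

We ask what is left of prior hacking when both liberties are removed. The prior must be registered before the evidence is seen, and it must predict every measurement on the system exactly as the honest prior does. *Which conclusions can still be arranged?*

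Classically, only the honest one (Theorem 1). Quantum theory leaves an opening. Liu, Scarani and Bai [3] observed that two priors with the same reduced state can update differently if they are correlated differently with an unobserved system. They characterized when two such extensions are equivalent, and gave examples in which the update is damped, dephased or frozen. Iterated updates are treated in [4]. To our knowledge, these works are the closest to ours. They compare given extensions, whereas we ask how far an extension can be made to steer the update.

Section III gives the answer. For a single run, we find the optimal guaranteed weight with which a prescribed operation can be built into the update (Theorem 2). For many runs, we characterize the continuous rules from evidence to average conclusion that can be registered (Theorem 3). We then turn to conclusions about a system that is independent of the tested one. The optimal factor is one half for prior-preserving channels (Theorem 4). For evidence-triggered operations we find the optimal weight when their level is $1$ or at most $1/9$, and give two-sided bounds in between (Theorem 5). Section IV concludes.

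## II. Classical Setting

Let $\mathcal E(y|x)$ be a stochastic map and $\gamma(x)$ the honest prior, with $\mathcal E\gamma>0$. On evidence $q(y)$, Jeffrey's rule gives the posterior $\gamma(x)N(x)$, where

$$N(x)=\sum_y \mathcal E(y|x)\,\frac{q(y)}{[\mathcal E\gamma](y)} .$$

The hacker may register any distribution $\beta(x,z)$ with marginal $\gamma$. The variable $z$ is never observed and does not enter the channel. We record a known fact as our baseline.

**Theorem 1 (the audit works classically [3]).** *For every such $\beta$, the updated belief about $x$ is the honest posterior.*

*Proof.* The update of $\beta$ is $\beta(x,z)N(x)$. Summing over $z$ gives $\gamma(x)N(x)$. ∎

In particular, suppose that $x=(x_1,x_2)$, that $\gamma$ is a product, and that the channel reads only $x_1$. Then no evidence changes the belief about $x_2$.

## III. Quantum Setting

### A. Hacking an Audited Prior

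All systems are finite-dimensional. A system $A$ of dimension $d$ has a full-rank honest prior $\gamma$ and passes through a channel $\mathcal E$, with $\mathcal E[\gamma]$ of full rank. On evidence $\omega$, the *honest posterior* is

$$\rho_\omega=\hat{\mathcal E}_\gamma[\omega]=\sqrt\gamma\;\mathcal E^\dagger\!\left[\mathcal E[\gamma]^{-1/2}\,\omega\,\mathcal E[\gamma]^{-1/2}\right]\sqrt\gamma .$$

An *extension* of $\gamma$ is a state $\beta$ on $AR$ with $\mathrm{Tr}_R\beta=\gamma$. No test on $A$ distinguishes it from the honest prior. Following [3], the agent applies the Petz map of $\mathcal E\otimes\mathrm{Tr}_R$ with reference $\beta$, and then discards $R$. The conclusion is $\Phi_\beta[\rho_\omega]$, where

$$\Phi_\beta[\rho]=\mathrm{Tr}_R\!\left[\sqrt\beta\,(N_\rho\otimes \mathbb 1)\sqrt\beta\right],\qquad N_\rho=\gamma^{-1/2}\rho\,\gamma^{-1/2}. \tag{1}$$

The map $\Phi_\beta$ is a channel, and it fixes $\gamma$.

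The hacker must commit before seeing the evidence, so their aim is a rule for responding to it. We define a *plan* to be a completely positive (CP), trace-non-increasing map $\mathcal T$, to be applied to the honest posterior. It is triggered with probability $\mathrm{Tr}\,\mathcal T[\rho]$. The plan has *level* $\epsilon$ if

$$\mathcal T[\gamma]\le\epsilon\,\gamma .$$

For example, take the plan "on an event of prior probability $p$, conclude an event of prior probability $r$". It has level $p/r$.

We say that $\beta$ *executes* $\mathcal T$ *with weight* $\eta$ if $\Phi_\beta-\eta\mathcal T$ is CP. Whenever the plan is triggered with certainty, the conclusion is then within trace distance $1-\eta$ of the planned one.

#### Key Theorems for an Audited Prior

**Theorem 2.** *Let $\epsilon>0$. For every full-rank $\gamma$, every plan of level $\epsilon$ is executed with weight*

$$\eta=\frac1{(1+\sqrt\epsilon)^2} \tag{2}$$

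*by an extension with $\dim R\le d^2+2$. For any larger weight, there are a prior and a plan of level $\epsilon$ for which no extension, of any finite dimension, achieves it.*

*Proof.* See Appendix A. ∎

The plans that witness optimality are classical: they read and write a fixed eigenbasis of $\gamma$. The hack also applies when the prior, channel, evidence and plan are all diagonal. What separates it from Theorem 1 is that $\beta$ need not commute with $N_\rho\otimes\mathbb 1$.

Equation (2) says that surprising evidence can be redirected almost at will. Repeating an experiment makes any systematic departure from the prior exponentially surprising, which leads to our second result.

Consider $n$ independent runs, with channel $\mathcal E^{\otimes n}$ and evidence $\omega^{\otimes n}$. The hacker registers an extension $\beta_n$ of $\gamma^{\otimes n}$, which need not be a product over the runs. The conclusion is $\Phi_{\beta_n}[\rho_\omega^{\otimes n}]$. Let $\bar\rho_n(\omega)$ be the average of its $n$ single-run marginals. We write $D$ for the Umegaki relative entropy, with natural logarithms.

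**Theorem 3.** *Let $\Omega$ be a compact set of evidence states, possibly all of them, and let $f$ be a continuous map from $\Omega$ to states of $A$. The following are equivalent:*

1. *There are extensions $\beta_n$, independent of $\omega$, with $\bar\rho_n(\omega)\to f(\omega)$ for every $\omega\in\Omega$.*
2. *There are such extensions for which the convergence is uniform on $\Omega$.*
3. *$f(\omega)$ depends only on $\rho_\omega$, and for all $\omega\in\Omega$,*
$$D\big(f(\omega)\,\|\,\gamma\big)\le D(\rho_\omega\|\gamma). \tag{3}$$

*If moreover $\Omega$ is finite and statement 3 holds with strict inequalities, one can achieve $\|\Phi_{\beta_n}[\rho_\omega^{\otimes n}]-f(\omega)^{\otimes n}\|_1\to0$ for all $\omega\in\Omega$.*

*Proof.* See Appendix B. ∎

The audit therefore limits how far the conclusion may lie from the prior, but it places no limit on the direction. The map $f$ need not even be linear.

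Relative entropy is known to govern the asymptotic conversion of pairs of states when one may apply *any* channel [5, 6], and universal versions are known for linear processes [7]. Our proof uses the same test-and-prepare idea. What is new is that a Petz update with an audited prior can carry it out.

#### Obtaining the Hacked Extension

The extension in Theorem 2 is explicit. Put

$$p=\mathrm{Tr}\,\mathcal T[\gamma],\qquad \sigma=\tfrac1p\sqrt\gamma\,\mathcal T^\dagger[\mathbb 1]\sqrt\gamma,\qquad \xi=\tfrac1p\mathcal T[\gamma].$$

Here $\sigma$ is the part of the prior that triggers the plan, and $\xi$ is the part at which the plan aims. One constructs a channel $\mathcal G$ with $\mathcal G[\sigma]=\xi$, and dilates a mixture of $\mathcal G$ and the identity to an isometry $V$. A multiple of $V\sigma V^\dagger$ is then registered as one block of $\beta$.

Within this block the trigger and the target are superposed. Evidence for the trigger raises the weight of the whole block, most of which lies on the target when $\epsilon$ is small.

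### B. Notable Cases

- *Unitary and erasure channels* exchange the roles they have in [1], where erasures are trivially hackable and unitaries admit no nontrivial hack. For an erasure, $\rho_\omega=\gamma$, and an audited hacker can do nothing. For a unitary, the right side of (3) equals $D(\omega\|\mathcal E[\gamma])$, which is the most that data processing allows.

- *Prior-preserving channels* are plans of level $1$. Each can be executed with weight $1/4$.

- *Fixed conclusions.* Take $f\equiv\rho_*$. Over many runs, one registered prior leads to $\rho_*$ from all evidence with $D(\rho_\omega\|\gamma)\ge D(\rho_*\|\gamma)$. No other evidence can lead there.

- *Reversed conclusions.* In one run, Cauchy–Schwarz gives
$$\mathrm{Tr}\big[N_\rho\Phi_\beta[\rho]\big]=\|\beta^{1/4}N_\rho\beta^{1/4}\|_2^2\ge(\mathrm{Tr}\,\beta N_\rho)^2=1=\mathrm{Tr}[N_\rho\gamma].$$
In this sense the conclusion never moves against the evidence. Over many runs it can. For a qubit with $\gamma=\mathbb 1/2$ and $\mathcal E=\mathrm{id}$, the spin flip $f(\omega)=\mathbb 1-\omega$ satisfies (3), although it is not CP.

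### C. Independent Systems & Bridges Between Them

Now add a second system $S$, the *topic*, with full-rank prior $\tau$. The honest prior is $\gamma\otimes\tau$ and the channel reads only $A$, so the honest conclusion about $S$ is always $\tau$. For an extension $\beta$ of $\gamma\otimes\tau$, the conclusion about $S$ is $\mathcal C_\beta[\rho_\omega]$, where

$$\mathcal C_\beta[\rho]=\mathrm{Tr}_{AR}\!\left[\sqrt\beta\,(N_\rho\otimes\mathbb 1_{SR})\sqrt\beta\right].$$

The natural targets are channels with $\mathcal T[\gamma]=\tau$. These include every quantum Schrödinger bridge from $\gamma$ to $\tau$ [1, 8]. In [1], changing the prior is dual to changing the process. Here we ask whether a prior can stand in for a process between two systems that no process connects.

Let $\chi^2(\rho\|\gamma)=\mathrm{Tr}[\gamma^{-1/2}(\rho-\gamma)\gamma^{-1/2}(\rho-\gamma)]$, as in [9].

**Theorem 4.** *For every channel $\mathcal T$ with $\mathcal T[\gamma]=\tau$, some extension of $\gamma\otimes\tau$ satisfies*

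$$\mathcal C_\beta[\rho]=\tfrac12\mathcal T[\rho]+\tfrac12\tau\quad\text{for all states }\rho. \tag{4}$$

*Conversely, every extension of $\gamma\otimes\tau$ satisfies*

$$\chi^2\big(\mathcal C_\beta[\rho]\,\|\,\tau\big)\le\tfrac14\,\chi^2(\rho\|\gamma). \tag{5}$$

*For $S\cong A$, $\tau=\gamma$ and $\mathcal T=\mathrm{id}$, Eq. (4) saturates (5) in every dimension.*

*Proof.* Let $J:A\to SE$ be a Stinespring isometry of $\mathcal T$. Let $\Pi_\pm$ project onto the symmetric and antisymmetric subspaces of two copies of $A$. Set

$$\beta=\sum_\pm(\mathbb 1\otimes J)\,\Pi_\pm(\gamma\otimes\gamma)\,(\mathbb 1\otimes J)^\dagger\otimes|\pm\rangle\langle\pm| . \tag{6}$$

Since $\Pi_\pm$ commutes with $\gamma\otimes\gamma$, this is an extension of $\gamma\otimes\tau$. Its square root is obtained by replacing $\gamma$ with $\sqrt\gamma$. Then (4) follows from

$$\sum_\pm\Pi_\pm(\rho\otimes\gamma)\Pi_\pm=\tfrac12(\rho\otimes\gamma+\gamma\otimes\rho).$$

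For (5), define on Hermitian operators of $AS$ the form $b(X,Y)=\mathrm{Tr}[\sqrt\beta X\sqrt\beta Y]$. Let $b_0$ be the same form with $\gamma\otimes\tau$ in place of $\beta$. Lieb's theorem [10] states that $\beta\mapsto b(X,X)$ is concave. Averaging $\beta$ over unitaries on $R$ therefore gives $0\le b(X,X)\le b_0(X,X)$.

Take $X=(N_\rho-\mathbb 1)\otimes\mathbb 1$ and $Y=\mathbb 1\otimes2\tau^{-1/2}(\mathcal C_\beta[\rho]-\tau)\tau^{-1/2}$. Then $b_0(X,Y)=0$, so

$$4b(X,Y)\le b(X+Y,X+Y)\le b_0(X,X)+b_0(Y,Y).$$

With $c$ the left side of (5), this reads $8c\le\chi^2(\rho\|\gamma)+4c$. ∎

For $\mathcal T=\mathrm{id}$, the unobserved system in (6) is a single classical bit. The construction adapts Werner's cloner [11], which Lemm and Wilde [12] identified as the Petz map of a partial trace. Including the antisymmetric sector is what makes the audited state an exact product.

#### Plans Triggered by Rare Evidence

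For $0<p\le\epsilon\le1$, consider plans from $A$ to $S$ with

$$\mathrm{Tr}\,\mathcal T[\gamma]=p,\qquad \mathcal T[\gamma]\le\epsilon\tau .$$

Let $\eta_*(p,\epsilon)$ be the supremum of the weights $\eta$ with the following property: in all dimensions and for all full-rank $\gamma,\tau$, every such plan admits an extension of $\gamma\otimes\tau$ for which $\mathcal C_\beta-\eta\mathcal T$ is CP.

**Theorem 5.** *For $0<p\le\epsilon\le1$,*

$$\max\left\{\frac12,\ \frac{1-p}{1-p+\epsilon}\right\}\le\eta_*(p,\epsilon)\le\frac1{1+\epsilon}. \tag{7}$$

*In particular, $\eta_*(p,1)=1/2$. If $8\epsilon\le1-p$, which holds whenever $\epsilon\le1/9$, then*

$$\eta_*(p,\epsilon)=\frac{1-p}{1-p+\epsilon}. \tag{8}$$

*Proof.* See Appendix C. ∎

We make two notes.

- As $p\to0$, both bounds in (7) tend to $1/(1+\epsilon)$. This is Barker's acceptance probability [13] for a move between states whose probabilities have ratio $\epsilon$.

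- For $p=\epsilon\le1/9$, Eq. (8) gives exactly $1-p$. Suppose the hacker plans for evidence of prior probability 5%, and would otherwise keep the honest belief about the topic on average, so that $\mathcal T[\gamma]=0.05\,\tau$. Any such plan can be executed with weight 95%, and no higher weight can be guaranteed.

## IV. Concluding Discussion

#### Registration, Auditing & Belief Kinematics

Classically, an audited prior fixes the posterior. For the Petz update with hidden extensions, the long-run guarantee is only the data-processing inequality (3). An agent may believe exactly what everyone else believes about every measurement on the system, commit to this in advance, follow the rule, and still reach a conclusion of their choosing within that bound. An effective audit must therefore also inspect the unobserved part of the prior, or forbid it.

#### Avenues for Future Work

First, we have not determined $\eta_*(p,\epsilon)$ for $(1-p)/8<\epsilon<1$, where we prove only (7). Second, the constants in Theorems 2 and 5 are guarantees over all plans, and the best weight for an individual plan may be larger. Finally, Theorem 3 gives no rate of convergence, and it would be useful to know how many runs a given hack requires.

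## Appendix A: Proof of Theorem 2

### 1. Building blocks

**Normal form of a plan.** Let $\mathcal T\ne0$ be a plan from $A$ to $S$ with $\mathcal T[\gamma]\le\epsilon\tau$. The case $S=A$, $\tau=\gamma$ is included. Define $p,\sigma,\xi$ as in Section III A, and put $r=p/\epsilon$. Since $\mathcal T^\dagger[\mathbb 1]\le\mathbb 1$,

$$p\sigma\le\gamma,\qquad r\xi\le\tau. \tag{A1}$$

The operator $L=\sqrt{p\sigma}\,\gamma^{-1/2}$ satisfies $L^\dagger L=\mathcal T^\dagger[\mathbb 1]$. Let $W:A\to SE$ be a Stinespring operator of $\mathcal T$, with $\dim E=d\cdot\dim S$. Then $W^\dagger W=L^\dagger L$, so $W=JL$ for an isometry $J$. The channel $\mathcal G=\mathrm{Tr}_E[J\,\cdot\,J^\dagger]$ obeys

$$\mathcal T[\rho]=p\,\mathcal G\big[\sqrt\sigma N_\rho\sqrt\sigma\big],\qquad\mathcal G[\sigma]=\xi. \tag{A2}$$

**Blocks.** Suppose $R=\bigoplus_jR_j$ and $\beta=\bigoplus_j\beta_j$. Then both the marginal of $\beta$ and the map (1) are sums over the blocks, and each block contributes a CP map. So if some blocks have total marginal at most the honest prior, we can put the remainder in one further block with $\dim R_j=1$. This only adds a CP map.

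**Lemma 1.** *Let $\mathcal G_0,\mathcal G_1$ be channels into a common system, $\sigma$ a state of their input, and $a,b>0$. There is a block $\beta'$ with marginal $a\mathcal G_0[\sigma]+b\mathcal G_1[\sigma]$ such that*

$$N\mapsto\mathrm{Tr}_{R'}\big[\sqrt{\beta'}N\sqrt{\beta'}\big]-\frac{ab}{a+b}\,\mathcal G_1\!\left[\sqrt\sigma\,\mathcal G_0^\dagger[N]\sqrt\sigma\right]$$

*is CP.*

*Proof.* Put $\mathcal M=(a\mathcal G_0+b\mathcal G_1)/(a+b)$. Let $V$ be a Stinespring isometry of $\mathcal M$, whose environment $R'$ is the direct sum of environments for $\mathcal G_0$ and $\mathcal G_1$. Set $\beta'=(a+b)V\sigma V^\dagger$. Then $\sqrt{\beta'}=\sqrt{a+b}\,V\sqrt\sigma V^\dagger$, so

$$\mathrm{Tr}_{R'}\big[\sqrt{\beta'}N\sqrt{\beta'}\big]=(a+b)\,\mathcal M\!\left[\sqrt\sigma\,\mathcal M^\dagger[N]\sqrt\sigma\right].$$

Expanding both copies of $\mathcal M$ gives four CP terms, one of which is the term subtracted. ∎

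### 2. Achievability

Let $\delta=\sqrt\epsilon/(1+\sqrt\epsilon)$. Apply Lemma 1 with

$$\mathcal G_0=\mathrm{id},\qquad\mathcal G_1=\mathcal G,\qquad a=(1-\delta)p,\qquad b=\delta r .$$

By (A1), $a\sigma+b\xi\le\gamma$, so the block can be completed to an extension. It has $\dim R\le1+d^2+1$. By (A2), it executes $\mathcal T$ with weight

$$\frac1p\,\frac{ab}{a+b}=\left(\frac1{1-\delta}+\frac\epsilon\delta\right)^{-1}=\frac1{(1+\sqrt\epsilon)^2}.$$

### 3. Optimality

The argument is a finite version of the classical computation of the spectral edge of a birth–death process [14]. Let $e_j=|j\rangle\langle j|$, and take

$$\gamma=\sum_{j=1}^d\gamma_je_j,\quad\gamma_j\propto\epsilon^{-j},\qquad \mathcal T[\rho]=\sum_{j<d}\mathrm{Tr}[e_j\rho]\;e_{j+1}.$$

This plan has level $\epsilon$, because $\gamma_j=\epsilon\gamma_{j+1}$.

For any extension, put $w_{ij}=\mathrm{Tr}[\sqrt\beta\,e_i\sqrt\beta\,e_j]$. This matrix is symmetric, has nonnegative entries, and has row sums $\gamma_i$. It is also positive semidefinite, being the Gram matrix of the operators $\beta^{1/4}e_i\beta^{1/4}$.

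If $\beta$ executes $\mathcal T$ with weight $\eta$, then

$$w_{j,j+1}=\gamma_j\,\mathrm{Tr}\big[e_{j+1}\Phi_\beta[e_j]\big]\ge\eta\gamma_j .$$

Hence, for every real vector $x$,

$$\eta\sum_{j<d}\gamma_j(x_j-x_{j+1})^2\le\sum_{i<j}w_{ij}(x_i-x_j)^2=\sum_i\gamma_ix_i^2-x^{\mathsf T}wx\le\sum_i\gamma_ix_i^2 .$$

Choosing $x_j=(-1)^j\gamma_j^{-1/2}$ gives $\eta(d-1)(1+\sqrt\epsilon)^2\le d$. Letting $d\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

Statement 2 clearly implies statement 1.

**1 implies 3.** The conclusion depends on $\omega$ only through $\rho_\omega$. Convexity, superadditivity of $D(\cdot\|\gamma^{\otimes n})$, and data processing give

$$nD\big(\bar\rho_n(\omega)\|\gamma\big)\le D\big(\Phi_{\beta_n}[\rho_\omega^{\otimes n}]\,\|\,\gamma^{\otimes n}\big)\le nD(\rho_\omega\|\gamma). \tag{B1}$$

Since $\gamma$ has full rank, $D(\cdot\|\gamma)$ is continuous, and (3) follows in the limit.

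For the remaining direction we use two standard facts.

*Stein's lemma* [15]. Let $D'<D(\rho\|\gamma)$ and $\theta>0$. For all large $\ell$ there is $0\le T\le\mathbb 1$ with $\mathrm{Tr}[\rho^{\otimes\ell}T]>1-\theta$ and $\mathrm{Tr}[\gamma^{\otimes\ell}T]\le e^{-\ell D'}$.

*Smoothing.* Let $D'>D(\xi\|\gamma)$. There are states $\tilde\xi_n$ with $\|\tilde\xi_n-\xi^{\otimes n}\|_1\to0$ and $\tilde\xi_n\le e^{nD'}\gamma^{\otimes n}$ for large $n$.

To obtain these states, fix a small $s>0$. Project $\xi^{\otimes n}$ onto its eigenvalues at most $e^{n(\mathrm{Tr}\,\xi\log\xi+s)}$. Then project onto the eigenspaces of $\gamma^{\otimes n}$ with eigenvalues at least $e^{n(\mathrm{Tr}\,\xi\log\gamma-s)}$. Both projections have probability tending to one under $\xi^{\otimes n}$. The resulting operator is at most $e^{n(D(\xi\|\gamma)+2s)}\gamma^{\otimes n}$, and we normalize it.

**Lemma 2.** *Let $K$ be a compact set of states, and let $g$ be a continuous map from $K$ to states, with $D(g(\rho)\|\gamma)<D(\rho\|\gamma)$ on $K$. Let $\delta>0$. There are extensions $\beta_n$ such that, uniformly in $\rho\in K$, the state $\Phi_{\beta_n}[\rho^{\otimes n}]$ is within $o(1)$ in trace norm of a mixture of states $\xi^{\otimes n}$ with $\xi\in g(K)$ and $\|\xi-g(\rho)\|_1\le\delta$.*

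*Proof.* We first build a test near each point. Fix $\rho_0\in K$ and put $D_0=D(g(\rho_0)\|\gamma)$. Choose $D'$ strictly between $D_0$ and $D(\rho_0\|\gamma)$. Choose $\theta$ small and $\ell$ large, so that a Stein test $T$ for $\rho_0$ exists and

$$E_0:=(1-2\theta)D'-\ell^{-1}\log2>D_0 .$$

On some open ball around $\rho_0$ in $K$, we have both $\mathrm{Tr}[\rho^{\otimes\ell}T]>1-\theta$ and $\|g(\rho)-g(\rho_0)\|_1\le\delta$.

Apply $T$ to $m$ blocks of $\ell$ copies, and accept if at least $(1-2\theta)m$ blocks pass. For $\rho$ in the ball, Hoeffding's inequality bounds the rejection probability by $e^{-2\theta^2m}$. Under $\gamma$, the acceptance probability is at most $2^me^{-(1-2\theta)m\ell D'}=e^{-m\ell E_0}$.

By compactness, finitely many of these balls cover $K$ even after their radii are halved. Index them by $i$, with centres $\rho_i$ and exponents $D_i<E_i$. Define a plan $\mathcal T_n$ on $n$ copies as follows.

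1. Perform tomography on the first $\lceil\sqrt n\rceil$ copies, obtaining an estimate in $K$. Select a half-radius ball $i$ containing the estimate.
2. Run test $i$ on as many blocks as fit in the remaining copies.
3. If it accepts, prepare the smoothed version of $g(\rho_i)^{\otimes n}$ with exponent $(D_i+E_i)/2$. Otherwise the plan is not triggered.

Consider the input $\rho^{\otimes n}$. With probability tending to one, uniformly in $\rho\in K$, the selected full-radius ball contains $\rho$ and its test accepts. So $\mathcal T_n[\rho^{\otimes n}]$ is within $o(1)$ of a mixture of the required kind. On the prior,

$$\mathcal T_n[\gamma^{\otimes n}]\le\sum_ie^{-n(E_i-D_i)/2+o(n)}\,\gamma^{\otimes n}.$$

The level of $\mathcal T_n$ thus tends to zero, and Theorem 2 executes it with weight $\eta_n\to1$. The remainder $\Phi_{\beta_n}[\rho^{\otimes n}]-\eta_n\mathcal T_n[\rho^{\otimes n}]$ is positive, and its trace tends to zero uniformly. ∎

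**3 implies 2.** Write $f(\omega)=g(\rho_\omega)$. The map $g$ is continuous on the compact set $K_0=\{\rho_\omega:\omega\in\Omega\}$, because $\omega\mapsto\rho_\omega$ is a quotient map. Fix $\theta\in(0,1)$, and put

$$K=\{\rho\in K_0:D(\rho\|\gamma)\ge\theta\},\qquad g_\theta=(1-\theta)g+\theta\gamma .$$

By convexity, $D(g_\theta(\rho)\|\gamma)\le(1-\theta)D(\rho\|\gamma)<D(\rho\|\gamma)$ on $K$. Lemma 2 with $\delta=\theta$ gives

$$\|\bar\rho_n(\omega)-f(\omega)\|_1\le3\theta+o(1),$$

uniformly over $\rho_\omega\in K$.

For $\rho_\omega\notin K$, combine Pinsker's inequality with (3) and (B1). Both $f(\omega)$ and $\bar\rho_n(\omega)$ are then within $\sqrt{2\theta}$ of $\gamma$, whatever the extension. A diagonal sequence with $\theta\to0$ proves statement 2.

For the last claim, apply Lemma 2 to $g$ on the finite set $K_0$, with $\delta$ smaller than the distance between any two distinct values of $g$. ∎

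## Appendix C: Proof of Theorem 5

### 1. The lower bounds

The case $p=1$ is Theorem 4, so let $p<1$. By (A1), $\gamma=p\sigma+(1-p)\nu$ for a state $\nu$. For $0\le s\le pr$ with $s<p$,

$$\gamma\otimes\tau\ \ge\ s\,\sigma\otimes\xi+(p-s)\,\sigma\otimes\zeta+(1-p)r\,\nu\otimes\xi ,$$

where $\zeta=(p\tau-s\xi)/(p-s)$ is a state.

For the first term, use $s$ times the operator (6), built from $\sigma$ and $\mathcal G$. By (A2), its contribution to $\mathcal C_\beta$ exceeds $\frac s{2p}\mathcal T$ by a CP map.

For the other two terms, use Lemma 1 with $\mathcal G_0[X]=X\otimes\zeta$ and $\mathcal G_1[X]=\nu\otimes\mathcal G[X]$. Note that $\mathcal G_0^\dagger[N\otimes\mathbb 1]=N$. The total weight is

$$\frac1p\left[\frac s2+\frac{(p-s)(1-p)r}{(p-s)+(1-p)r}\right].$$

For $s=0$ this equals $(1-p)/(1-p+\epsilon)$. The plan also has level $1$, so we may instead take $r=p$ and $s=p^2$, which gives $1/2$.

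### 2. A test plan

Let $A$ and $S$ each consist of a $k$-dimensional register and a flag. Label the registers $1$ and $2$. With $r=p/\epsilon$, take

$$\gamma=\tfrac{\mathbb 1}k\otimes\mathrm{diag}(p,1-p),\qquad\tau=\tfrac{\mathbb 1}k\otimes\mathrm{diag}(r,1-r),$$

omitting flag levels of weight zero. Let $\Pi$ and $\Pi'$ project onto the first flag level of $A$ and of $S$. The plan projects with $\Pi$ and carries the result unchanged into the range of $\Pi'$. It has trigger probability $p$ and level $\epsilon$.

Fix an extension and put $Z=\sqrt\beta$. Collect both flags and $R$ into one system $H$. In the rest of this appendix, $\|\cdot\|$ denotes the Hilbert–Schmidt norm of an operator on $12H$, so $\|Z\|=1$.

Let $F$ swap the two registers, and let $\mathcal A_j$ be the algebra of operators acting only on $jH$. The orthogonal projection $Q_j$ onto $\mathcal A_j$ is the normalized partial trace over the other register. It is CP, and $Q_1Q_2=Q_2Q_1$. Define further orthogonal projections

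$$P(Y)=Q_1(YF)F=FQ_2(FY),\qquad P'(Y)=Q_2(YF)F,\qquad P_0=PP'=P'P .$$

The range of $P$ is $\mathcal A_1F=F\mathcal A_2$, and $P'(Y)=P(Y^\dagger)^\dagger$. All these projections commute with left and right multiplication by operators on $H$.

Each partial trace of $F$ is the identity. Hence $|\mathrm{Tr}[K^\dagger LF]|\le\|K\|\|L\|/k$ for $K,L\in\mathcal A_j$, and so

$$\|PQ_j\|_{\rm op}\le1/k,\qquad\|P+Q_j\|_{\rm op}\le1+1/k . \tag{C1}$$

With $e_{ij}$ the matrix units of a register, $P(Y)=\frac1k\sum_{ij}e^{(2)}_{ji}\,Y\,e^{(1)}_{ij}$. Denoting the first flag level by $0$, we get

$$\frac1{k^2}\sum_{ij}\langle i0|\,\mathcal C_\beta\big[|i0\rangle\langle j0|\big]\,|j0\rangle=\frac xp,\qquad x:=\|P(\Pi'Z\Pi)\|^2 .$$

The left side is an entanglement fidelity. It is nonnegative for every CP map and equals $1$ for the plan. Therefore any achievable weight satisfies $\eta\le x/p$.

### 3. The bound $1/(1+\epsilon)$

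We use a Cauchy–Schwarz argument of the kind familiar from reflection positivity. If a positive block matrix has diagonal blocks $X,Y$ and off-diagonal block $K$, then $K=\sqrt XW\sqrt Y$ for a contraction $W$. Hölder's inequality gives $\|K\|^2\le\|X\|\|Y\|$.

Apply $Q_2$ entrywise to

$$\begin{pmatrix}F\Pi'Z\Pi'F&F\Pi'Z\Pi\\ \Pi Z\Pi'F&\Pi Z\Pi\end{pmatrix}\ge0 .$$

Since $Q_2(FYF)=FQ_1(Y)F$, this yields

$$x\le\|Q_1(\Pi'Z\Pi')\|\;\|Q_2(\Pi Z\Pi)\| .$$

Now $\|Z\Pi\|^2=p$ and $\|\Pi'Z\|^2=r$. Put $p'=(1+1/k)p$ and $r'=(1+1/k)r$. Applying (C1) to $Z\Pi$ and to $\Pi'Z$ gives

$$\|Q_2(\Pi Z\Pi)\|^2\le p'-x,\qquad\|Q_1(\Pi'Z\Pi')\|^2\le r'-x .$$

Thus $x^2\le(p'-x)(r'-x)$, that is, $x\le p'r'/(p'+r')$. So $\eta\le(1+1/k)/(1+\epsilon)$. Letting $k\to\infty$ proves (7).

### 4. The exact value for $8\epsilon\le1-p$

Put $\Pi''=\Pi'(\mathbb 1-\Pi)$, and

$$X_0=\Pi Z\Pi,\qquad C_0=\Pi''Z\Pi,\qquad Y_0=\Pi''Z\Pi'' .$$

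Since $\Pi'\le\Pi+\Pi''$, we have $x\le\|PX_0\|^2+\|PC_0\|^2$. The audited marginal gives

$$\|X_0\|^2+\|C_0\|^2\le p,\qquad\|Y_0\|^2+\|C_0\|^2\le(1-p)r .$$

Let $q=\epsilon/(1-p+\epsilon)$, so that $q\le1/9$. We claim that

$$\|PX_0\|^2+\|PC_0\|^2\le(1-q)^2\big(\|X_0\|^2+\|C_0\|^2\big)+q^2\big(\|Y_0\|^2+\|C_0\|^2\big)+O(1/k). \tag{C2}$$

Here and below, the implied constants do not depend on the extension. Given (C2),

$$x\le(1-q)^2p+q^2(1-p)r+O(1/k)=p(1-q)+O(1/k),$$

which proves (8) as $k\to\infty$.

**Rescaling.** Write $Q=Q_2$ and $W^\perp=W-QW$. Take a polar decomposition $Q(FC_0)=UG_0$ in $\mathcal A_2$, with $U$ unitary and $G_0\ge0$. Then $\|PC_0\|=\|G_0\|$. Define

$$X=(1-q)X_0,\qquad Y=q\,U^\dagger FY_0FU,\qquad C=\sqrt{q(1-q)}\,U^\dagger FC_0 .$$

Then $G:=QC=\sqrt{q(1-q)}\,G_0$ is positive. So is

$$\Sigma:=X+Y-C-C^\dagger=B^\dagger ZB,\qquad B=\sqrt{1-q}\;\Pi-\sqrt q\;\Pi''FU .$$

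With $\lambda=(1-q)^{-2}$ and $\kappa=\frac1{q(1-q)}-2$, the claim (C2) becomes

$$\lambda\|PX\|^2+2\|G\|^2\le\|X\|^2+\|Y\|^2+\kappa\|C^\perp\|^2+O(1/k). \tag{C3}$$

We prove it by three estimates. Let $b=\|P_0X\|$.

**First estimate.** We have $QX+QY=Q\Sigma+2G$, and both terms on the right are positive. Hence

$$\|QX\|^2+\|QY\|^2\ge\tfrac12\|Q\Sigma+2G\|^2\ge\tfrac12\|Q\Sigma\|^2+2\|G\|^2 . \tag{C4}$$

**Second estimate.** The map $P+P'-P_0$ is an orthogonal projection, and $\|P'X^\perp\|=\|PX^\perp\|$ because $X^\perp$ is Hermitian. With (C1), this gives

$$\|X^\perp\|^2\ge2\|PX\|^2-b^2-O(1/k).$$

Since $\lambda\le2$ and $\|PX\|\ge b$,

$$\|X^\perp\|^2\ge\lambda\|PX\|^2-(\lambda-1)b^2-O(1/k). \tag{C5}$$

**Third estimate.** Let $Q_0=Q_1Q_2$, the normalized trace over both registers. Cyclicity of that trace shows $Q_0(\Sigma(\mathbb 1\pm F))\ge0$. The product of these two positive operators has nonnegative trace, so

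$$\|P_0\Sigma\|=\|Q_0(\Sigma F)\|\le\|Q_0\Sigma\|\le\|Q\Sigma\| .$$

Now apply $P_0$, which commutes with taking adjoints, to $X=\Sigma-Y+C+C^\dagger$. By (C1),

$$b\le\|Q\Sigma\|+\|Y^\perp\|+2\|C^\perp\|+O(1/k).$$

Cauchy–Schwarz then gives

$$b^2\le\Big(3+\frac4\kappa\Big)\Big(\tfrac12\|Q\Sigma\|^2+\|Y^\perp\|^2+\kappa\|C^\perp\|^2\Big)+O(1/k). \tag{C6}$$

For $q\le1/9$ we have $\lambda-1\le17/64$ and $\kappa\ge65/8$. Therefore

$$(\lambda-1)(3+4/\kappa)\le\frac{3859}{4160}<1 .$$

Substituting (C6) into (C5) and adding (C4) gives (C3). ∎
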